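# Switches of the Active Set Estimate along Smoothing Paths for P-Matrix LCP: An Extremal Property of the CHKS Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noninterior continuation method estimates the optimal active set of a linear complementarity problem from the signs of $x_i-y_i$. We ask how often one of these signs can change along the smoothing path of an $n\times n$ P-matrix problem. The smoothing functions considered are $\mu\psi(u/\mu)$, where $\psi$ is convex, continuously differentiable and asymptotic to $\max\{u,0\}$. For the Chen–Harker–Kanzow–Smale (CHKS) function the worst case is exactly $2^{n-1}$. For every function that is not a rescaling of it, the worst case is at least $5^{(n-1)/2}$ for odd $n$ and $2\cdot5^{(n-2)/2}$ for even $n$. Thus, up to rescaling, CHKS is the unique minimizer for each $n\geqslant3$. If $\psi$ is real analytic and $\psi'(0)=1/2$, the lower bounds hold for symmetric positive definite matrices arbitrarily close to the identity.

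**AMS subject classifications:** 90C33; 65H10

**Key words:** Linear complementarity, P-matrix, Smoothing function, Central path, Active set estimate

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for $w=(x,y)$ with

$$y=Mx+q,\qquad x\geqslant0,\quad y\geqslant0,\quad x^Ty=0. \tag{1.1}$$

Its theory is presented in [6]. A noninterior continuation method writes the last three conditions as $x=(x-y)_+$, replaces the plus function by a smooth function $p(\cdot,\mu)$, and follows the resulting path as $\mu\downarrow0$. The usual choice is the CHKS function [3,12], whose path is the central path. Chen and Mangasarian [5] introduced a family of alternatives, and the convergence theory extends to much of this family [4].

Xiu and Zhang [20] estimate the optimal active set by

$$\mathcal A(w)=\{i\mid x_i-y_i<0\}.$$

For a P-matrix problem with a nondegenerate solution, they bound the number of iterations after which a variant of the Burke–Xu method [2] has the correct estimate and keeps it. We study the estimate before that moment. How many times can an index switch between $x_i<y_i$ and $x_i>y_i$, and does the answer depend on the smoothing function?

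Related quantities have been studied for other purposes. Murty [17] and Fathi [9] constructed exponentially long complementary pivoting paths. The degree and average curvature of central curves are treated in [7,8,11], and central paths of exponential curvature are constructed in [1]. Ma, Végh and Vladu [15] recently improved the interior point iteration bound for sufficient matrices to a square-root dependence on the handicap. We know of no earlier sharp count of switches, and of no comparison of smoothing functions by such a count.

Section 2 describes our class of smoothing functions. In Section 3 we prove that, for CHKS and P-matrices, an index switches at most $2^{n-1}$ times. The bound is attained, even by the iterates of the algorithm in [20]. For $n\geqslant3$ we also place the largest total over all indices between $5\cdot2^{n-2}-1$ and $(n-1)2^{n-1}+1$. Section 4 contains the main result: for every function in the class that is not a rescaling of CHKS, the worst case grows at least like $(\sqrt5)^n$. In Section 5 we obtain the lower bounds for one index with symmetric matrices near the identity, provided that $\psi=p(\cdot,1)$ is analytic and $\psi'(0)=1/2$.

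Several ideas are borrowed. Applying Bézout's theorem to all sign branches of a central curve comes from [7]. Our folding constructions follow the pattern of [17], of its logarithmic counterpart in [1], and of the composition of oscillating functions in [19]. For the log-exponential smoothing function, the number five corresponds to Haas's pair of trinomials with five positive roots [10]; see also [14]. We show that this excess over four occurs for every smoothing curve except the hyperbola.

Throughout, $E$ is the identity matrix, $\|\cdot\|$ is the 2-norm, and scalar functions act on vectors componentwise. A P-matrix is one whose principal minors are all positive. Such matrices form an open set, and a block triangular matrix whose diagonal blocks are P-matrices is a P-matrix.

## 2. Smoothing paths and sign changes

We consider smoothing functions $p(u,\mu)=\mu\psi(u/\mu)$ under the following assumptions, which remain in force throughout. Nondegeneracy is not assumed.

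ASSUMPTION (A) $M$ is a P-matrix.

ASSUMPTION (B) $\psi:R\to R$ is convex and continuously differentiable, and $\psi(u)-u_+\to0$ as $|u|\to\infty$.

Assumption (B) holds for the Chen–Mangasarian function $\psi(u)=\int(u-s)_+d(s)\,ds$ whenever $d$ is a probability density of mean zero. Examples are the log-exponential function $\log(1+e^u)$, the functions given by centered normal and uniform densities, and

$$\psi(u)=\tfrac12\big(u+\sqrt{u^2+4c^2}\big),\qquad c>0. \tag{2.1}$$

We say that (2.1) is of *CHKS type*. The constant $c$ only rescales $\mu$.

By (B), $\psi(u)$ is nondecreasing, $\psi(u)-u$ is nonincreasing, and both are nonnegative. Moreover,

$$\psi_0:=\psi(0)>0,\qquad 0<\psi'(0)<1. \tag{2.2}$$

Indeed, $\psi'(0)\in\{0,1\}$ would force $\psi_0=0$, and $\psi_0=0$ would force $\psi(u)=u_+$, which is not differentiable. The *smoothing curve* is

$$\Gamma=\{(r,s)\mid r=\psi(r-s)\},$$

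parametrized by $\gamma(u)=(\psi(u),\psi(u)-u)$. Its two asymptotes are the coordinate axes. For (2.1) it is the positive branch of $rs=c^2$.

LEMMA 2.1. *For every P-matrix $N$ and vector $d$, the system $Y=NX+d$, $X=\psi(X-Y)$ has a unique solution. It is a continuously differentiable function of $(N,d)$, and is analytic if $\psi$ is analytic.*

*Proof.* With $u=X-Y$, the system reads $u+(N-E)\psi(u)=-d$. The Jacobian of the left side is $E-D+ND$, where $D$ is diagonal with entries in $[0,1]$. Its determinant is a convex combination of $1$ and the principal minors of $N$. By compactness, the inverse Jacobians are uniformly bounded. Hadamard's theorem [18] then shows that the left side is a diffeomorphism. The dependence on $(N,d)$ follows from the implicit function theorem. □

The smoothing path $w(\mu)$ is the solution of $y=Mx+q$, $x=p(x-y,\mu)$. Putting $t=1/\mu$ and $(X,Y)=w(\mu)/\mu$, we obtain

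$$Y=MX+tq,\qquad X=\psi(u),\qquad u=X-Y. \tag{2.3}$$

This system defines $X(t),Y(t),u(t)$ for all real $t$.

For a real function $h$ on an interval, let $S(h)$ be the supremum of the integers $k\geqslant0$ for which there are points $t_0<\cdots<t_k$ with $h(t_{j-1})h(t_j)<0$ for $1\leqslant j\leqslant k$. We call these points *witnesses*. The number of *switches* of index $i$ is

$$\nu_i=S\big(u_i|_{(0,\infty)}\big).$$

Taking suprema over all $n\times n$ P-matrices $M$ and all $q$, we define

$$Z_\psi(n)=\sup\max_i\nu_i,\qquad T_\psi(n)=\sup\sum_i\nu_i.$$

LEMMA 2.2. *Let $k$ and $l$ be positive integers.*

(i) *If $h_\epsilon\to h$ pointwise and $S(h)\geqslant k$, then $S(h_\epsilon)\geqslant k$ for small $\epsilon$.*

(ii) *Let $h$ be continuous, with witnesses $t_0,\dots,t_k$ satisfying $|h(t_j)|\geqslant\eta$. If $\chi$ has at least $l$ sign changes on $[-\eta,\eta]$, then $S(\chi\circ h)\geqslant kl$.*

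*Proof.* Part (i) involves finitely many strict inequalities. For (ii), on each interval $[t_{j-1},t_j]$ the function $h$ passes through all witnesses of $\chi$, in increasing or decreasing order. Each interval therefore contributes at least $l$ sign changes. □

The least-element argument for Z-matrices [6] gives one class on which the estimate is stable for every smoothing function.

PROPOSITION 2.1. *If the off-diagonal entries of $M$ are nonpositive, then $\nu_i\leqslant2$ for all $i$.*

*Proof.* Let $(\bar X,\bar Y,\bar t)$ be a convex combination of two solutions of (2.3), and put $z=X(\bar t)-\bar X$. Then $Y(\bar t)-\bar Y=Mz$ and $\bar X\geqslant\psi(\bar X-\bar Y)$. The function $r-\psi(r-s)$ increases strictly when both arguments do. Hence $z_j>0$ implies $(Mz)_j\leqslant0$, and then $(Mz_+)_j\leqslant(Mz)_j\leqslant0$. Since $M$ is a P-matrix, $z_+=0$. Thus each $X_i$ is convex in $t$, and by (2.2), $u_i$ has the sign of $X_i-\psi_0$. □

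## 3. Switches along the CHKS path

In this section $\psi$ is given by (2.1) with $c=1$. Thus $X>0$, $X_iY_i=1$, and $u_i$ has the sign of $X_i-1$.

THEOREM 3.1. *(Upper Bounds) For the CHKS function,*

$$\nu_i\leqslant2^{n-1}\quad\text{for all }i,\qquad \sum_i\nu_i\leqslant(n-1)2^{n-1}+1.$$

*Proof.* Fix integers $k_i\leqslant\nu_i$. By Lemma 2.2(i), $X_i-a$ has at least $k_i$ sign changes for all $a$ near $1$, even after a small change of $q$.

Let $\Sigma$ range over the diagonal matrices with diagonal entries $\pm1$. Each $\Sigma M\Sigma$ is a P-matrix. Perturb $q$ so that it does not lie in the span of any $n-1$ columns of $[E,M]$. Then every problem LCP$(\Sigma M\Sigma,\pm\Sigma q)$ has a strictly complementary solution. By Lemma 2.1, the equations

$$X_j(MX+tq)_j=1,\qquad j=1,\dots,n, \tag{3.1}$$

have exactly one solution $X^\Sigma(t)$ with $\Sigma X>0$ for each real $t$. Uniqueness gives

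$$X^{-\Sigma}(-t)=-X^\Sigma(t). \tag{3.2}$$

By Sard's theorem, we can choose $a>0$ near $1$ which is a regular value of all the functions $X_i^\Sigma$. Let $\Omega_i$ be the set of real solutions $(X,t)$ of (3.1) with $X_i=a$.

At a point of $\Omega_i$, the Jacobian of (3.1) with respect to $X$ is $\operatorname{diag}(X)\,(M+\operatorname{diag}(X_j^{-2}))$, which is nonsingular. The kernel of the full Jacobian is therefore spanned by $(\dot X^\Sigma,1)$, and $\dot X_i^\Sigma\neq0$. So the point is a nonsingular solution of the square system formed by (3.1) and $X_i=a$. In particular, it is isolated among the complex solutions.

When $X_i=a$, the $i$th equation of (3.1) is linear. The system thus reduces to $n-1$ quadratic and two linear equations. By Bézout's theorem, the number of isolated solutions is at most the product of the degrees, so

$$|\Omega_i|\leqslant2^{n-1}.$$

At least $k_i$ points of $\Omega_i$ lie on the branch $\Sigma=E$. This proves the first bound.

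We next show that the other branches also contain points of the sets $\Omega_i$. Write $Y^\Sigma=MX^\Sigma+tq$. As $t\to\pm\infty$, the point $(\Sigma X^\Sigma,\Sigma Y^\Sigma)/|t|$ follows the central path of LCP$(\Sigma M\Sigma,\pm\Sigma q)$. It converges to the solution $(x^\pm,y^\pm)$, for instance by the error bound in [16]. By strict complementarity, $|X_i^\Sigma|$ tends to $\infty$ if $x_i^\pm>0$, and to $0$ otherwise.

The supports of $x^+$ and $x^-$ differ. Otherwise the sum of the two solutions would be a nonzero solution of LCP$(\Sigma M\Sigma,0)$. Hence some $|X_i^\Sigma|$ takes every positive value. By (3.2), one of the branches $\pm\Sigma$ meets $\Omega_i$. There are $2^{n-1}-1$ such pairs besides $\pm E$, and therefore

$$\sum_ik_i+2^{n-1}-1\leqslant\sum_i|\Omega_i|\leqslant n2^{n-1}.\qquad\square$$

The identification test in [20] requires $\min_i|x_i-y_i|\geqslant K\mu$, with a constant $K$ depending on $M$. The next result shows that, for any $K$ fixed in advance, every wrong set can pass this test.

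THEOREM 3.2. *For every $n\geqslant1$ and $K\geqslant1$, there is a problem with a lower triangular P-matrix and a nondegenerate solution such that $\min_i|x_i(\mu)-y_i(\mu)|>K\mu$ on $2^n$ disjoint intervals of the form $[\bar\mu/2,\bar\mu]$. Each subset of $\{1,\dots,n\}$ equals $\mathcal A(w(\mu))$ on one of these intervals, and index $j$ switches $2^{j-1}$ times along this sequence of sets.*

*Proof.* Put $\Lambda=2^n(K+2)$ and consider

$$X_1-\epsilon Y_1=t,\qquad X_{j+1}-\epsilon Y_{j+1}=\Lambda^{-2^{n-j}}(X_j+Y_j),\quad 1\leqslant j<n.$$

Solving for $Y$ gives $Y=MX+tq$, where $M$ is lower triangular with diagonal entries $1/\epsilon>0$. Each $X_j/t$ has a positive limit as $t\to\infty$, so the solution is nondegenerate.

As $\epsilon\downarrow0$, the path converges, uniformly on compact subsets of $t>0$, to

$$\hat X_1=t,\qquad \hat X_{j+1}=\Lambda^{-2^{n-j}}(\hat X_j+1/\hat X_j).$$

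For each odd integer $l_1$ with $|l_1|<2^n$, define $l_{j+1}=|l_j|-2^{n-j}$. Then $l_j$ is odd and $|l_j|<2^{n-j+1}$. For $t\in[\Lambda^{l_1},2\Lambda^{l_1}]$, induction gives

$$|\log\hat X_j-l_j\log\Lambda|\leqslant j\log2.$$

So $\hat X_j\geqslant K+2$ if $l_j>0$, and $\hat X_j\leqslant1/(K+2)$ if $l_j<0$. For small $\epsilon$, on this interval $|u_j|>K$ and $u_j$ has the sign of $l_j$.

Since $l_n=\pm1$ and $|l_j|=l_{j+1}+2^{n-j}$, the signs of $l_1,\dots,l_n$ determine $l_1$. All $2^n$ sign vectors therefore occur. Finally, each monotone sweep of $l_j$ through its range contains one sign change and produces two sweeps of $l_{j+1}$. □

COROLLARY 3.1. *On this problem, every infinite run of the algorithm in [20] with $\mu_0\geqslant\Lambda^{2^n}$ produces all $2^n$ sets $\mathcal A(w^k)$, and switches index $n$ at least $2^{n-1}$ times.*

*Proof.* Let $\mathcal L>0$ be the constant associated with $M$ in [2,20]. By [20, Section 2], the iterates satisfy $y^k=Mx^k+q$, $\mu_k\downarrow0$, $\mu_{k+1}\geqslant\mu_k/2$, and

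$$\|x^k-p(x^k-y^k,\mu_k)\|_\infty\leqslant\frac{\mathcal L}{2(1+\mathcal L)}\,\mu_k.$$

By [20, Lemma 3.1], if $\Delta y=M\Delta x$ and $D$ is diagonal with entries in $(0,1)$, then

$$\|(\Delta x,\Delta y)\|_\infty\leqslant(1+1/\mathcal L)\,\|(E-D)\Delta x+D\Delta y\|_\infty.$$

The mean value theorem, applied to each component, now gives $\|w^k-w(\mu_k)\|_\infty\leqslant\mu_k/2$. Each interval of Theorem 3.2 contains some $\mu_k$, and there $x^k-y^k$ has the same signs as $x(\mu_k)-y(\mu_k)$. □

A line meets each complementary cone in an interval. Hence a nondegenerate parametric path without smoothing changes its active set at most $2^n-1$ times. The central path can exceed this number.

THEOREM 3.3. *For the CHKS function, $T_\psi(1)=1$, $T_\psi(2)=3$ and $T_\psi(3)=9$. For $n\geqslant3$, $T_\psi(n)\geqslant5\cdot2^{n-2}-1$.*

*Proof.* Theorems 3.1 and 3.2 settle $n\leqslant2$ and give $T_\psi(3)\leqslant9$. With $\rho=\sqrt{33}/4$, small $\epsilon>0$ and large $m>1$, consider

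$$\begin{aligned}(2+\epsilon)Y_1-\epsilon^2Y_2-2X_1+X_2&=\rho Y_3,\\ (2+\epsilon)Y_2-\epsilon^2Y_1-2X_2+X_1&=\rho X_3,\\ Y_3&=mX_3-t.\end{aligned}\tag{3.3}$$

The resulting matrix $M$ is block triangular. One diagonal block is $m$, and the other is a product of two commuting symmetric positive definite matrices. So $M$ is a P-matrix.

Setting $X_1=Y_1=1$ and $X_2=1/Y_2=z$ gives $\rho Y_3=f(z)$ and $\rho X_3=g(z)$, where

$$f(z)=\epsilon+z-\frac{\epsilon^2}{z},\qquad g(z)=\frac{2+\epsilon}{z}-2z+1-\epsilon^2.$$

On $[\epsilon,1/2]$ we have $g>0$ and, uniformly,

$$f(z)g(z)=2+\frac{2\epsilon}{z}-\frac{2\epsilon^2}{z^2}+z-2z^2+O(\epsilon).$$

At $z=\epsilon,\,2\epsilon,\,\sqrt\epsilon,\,1/4,\,1/2$, this product tends to $2,\,5/2,\,2,\,17/8,\,2$, respectively. Hence $fg=\rho^2=33/16$ has four roots in $(\epsilon,1/2)$. They are simple, because $z^2(fg-\rho^2)$ is a quartic. Each root gives a point of the path with $u_1=0$, and $t>0$ there if $m$ is large.

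Suppose that $\dot u_1=0$ at one of these points. Differentiating (3.3) and $X_3Y_3=1$ gives $(fg)'(z)\dot X_2=0$. Then $\dot X_2=0$, and so $\dot X_3=\dot Y_3=0$, contrary to the last equation of (3.3). Thus $\nu_1\geqslant4$. Interchanging indices $1,2$ and the variables $X_3,Y_3$ in the first two equations gives $\nu_2\geqslant4$ in the same way. Since $X_3$ increases from $m^{-1/2}$ to $\infty$, we have $\nu_3=1$.

Finally, take any problem of order $n$, with witnesses in an interval $[a,b]$, $a>0$. Add a pair satisfying $Y_0=mX_0-t'$, and replace $t$ by $\frac a4(X_0+Y_0)$. The new matrix is a block triangular P-matrix. For large $m$, as $t'$ runs through $(0,\infty)$, the old parameter traverses $[a,b]$ twice and the new index switches once. Therefore $T_\psi(n+1)\geqslant2T_\psi(n)+1$, and the last assertion follows by induction. □

## 4. Switches for other smoothing functions

We return to an arbitrary $\psi$ satisfying (B). A function $h:R\to R$ is an *output of order $m$* if

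$$h(t)=a^TX(t)+bt+c,\qquad\text{where}\quad Y=NX+r+tv,\quad X=\psi(X-Y), \tag{4.1}$$

for an $m\times m$ P-matrix $N$, vectors $a,r,v$ and scalars $b,c$. Outputs of order $0$ are affine functions.

Unlike (2.3), this definition allows constant terms. The first lemma shows that the index whose switches we count can supply them.

LEMMA 4.1. *If an output of order $n-1$ has at least $k$ sign changes, then $Z_\psi(n)\geqslant k$.*

*Proof.* After translating $t$, we may assume that the witnesses are positive. With the data of (4.1), put

$$M=\begin{bmatrix}N&r/\psi_0\\-\epsilon a^T&1-\epsilon c/\psi_0\end{bmatrix},\qquad q=\begin{bmatrix}v\\-\epsilon b\end{bmatrix}.$$

This is a P-matrix for $\epsilon=0$, and hence for small $\epsilon$. Writing $X=(X',X_n)$, the last equation of (2.3) is

$$u_n=\epsilon\,(a^TX'+bt+cX_n/\psi_0).$$

At $\epsilon=0$ we have $X_n=\psi_0$, and $X'$ is the solution in (4.1). By Lemma 2.1, $u_n/\epsilon\to h$ pointwise. Now apply Lemma 2.2(i). □

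LEMMA 4.2. *If outputs $h_1,h_2$ of orders $m_1,m_2$ have at least $k_1,k_2$ sign changes, then some output of order $m_1+m_2$ has at least $k_1k_2$.*

*Proof.* The function $h_2(\lambda h_1(t))$ is an output with the P-matrix

$$\begin{bmatrix}N_1&0\\ \lambda v_2a_1^T&N_2\end{bmatrix}.$$

For large $\lambda$, Lemma 2.2(ii) applies. □

Let $\mathcal V$ be the three-dimensional space spanned by $1$, $t$ and $\psi(t)$. Equivalently, $\mathcal V$ consists of the affine functions of $\gamma(t)$. For $f,g\in\mathcal V$, the function

$$\psi(f(t))-g(t) \tag{4.2}$$

is an output of order $2$. Indeed, the equations $u_1=t$, $u_2=f(t)$ have the form (4.1) with a unit lower triangular matrix $N$.

We want a function (4.2) with five sign changes. A dimension count provides one unless $\Gamma$ has a continuous affine symmetry. Curves with such a symmetry are among the W-curves of Klein and Lie [13], and we prove the special case of their classification that we need.

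LEMMA 4.3. *Suppose that $f\psi'=g$ on $R$ for some $f,g\in\mathcal V$, not both zero. Then*

$$\Gamma=\{(r,s)\mid r>0,\ s/\psi_0=(r/\psi_0)^\kappa\},\qquad \kappa=1-\frac1{\psi'(0)}<0. \tag{4.3}$$

*Proof.* Write $f=F\circ\gamma$ and $g=G\circ\gamma$ with $F,G$ affine. The nonzero affine vector field $v=(G,G-F)$ satisfies

$$v(\gamma(u))=f(u)\gamma'(u). \tag{4.4}$$

Since $f$ is globally Lipschitz, the solutions of $\dot u=f(u)$ exist for all time. By (4.4), $\gamma$ maps them to integral curves of $v$. Thus the flow $A_\theta$ of $v$, which consists of affine bijections, maps $\Gamma$ onto itself.

Each $A_\theta$ permutes the two asymptotes of $\Gamma$. Since $A_\theta=A_{\theta/2}^2$, it preserves each of them and is therefore a diagonal linear map. Hence $v(r,s)=(\lambda_1r,\lambda_2s)$ with $(\lambda_1,\lambda_2)\neq0$. At $u=0$, (4.4) and (2.2) give $\lambda_1\neq0$ and $\lambda_2/\lambda_1=\kappa$. So the orbit of $\gamma(0)=(\psi_0,\psi_0)$ is the curve in (4.3). Along it, $r-s$ takes every real value, so it is all of $\Gamma$. □

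LEMMA 4.4. *If $\psi$ is not of CHKS type, some output of order $2$ has at least five sign changes.*

*Proof.* Suppose first that the hypothesis of Lemma 4.3 fails. Then the functions $f\psi'-g$, with $f,g\in\mathcal V$, form a six-dimensional space. Point evaluations span its dual, so there are six points at which values can be prescribed arbitrarily. Choose $f,g$ so that these values alternate in sign. The function

$$h_\epsilon(t)=\psi(t+\epsilon f(t))-\psi(t)-\epsilon g(t)$$

has the form (4.2), and $h_\epsilon/\epsilon\to f\psi'-g$. Hence $S(h_\epsilon)\geqslant5$ for small $\epsilon>0$.

Otherwise $\Gamma$ is the curve (4.3), with $\kappa\neq-1$ because $\psi$ is not of CHKS type. In the affine coordinates

$$\xi=r/\psi_0-1,\qquad \eta=(s/\psi_0-1-\kappa\xi)\Big/\binom\kappa2,$$

its equation near $\gamma(0)$ is $\eta=\xi^2+b_3\xi^3+b_4\xi^4+b_5\xi^5+\cdots$, where $b_j=\binom\kappa j/\binom\kappa2$. Replace $\xi$ by $\zeta=\xi+b_3\eta/2$. Substitution gives

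$$\eta=Q(\zeta)=\zeta^2+c_4\zeta^4+c_5\zeta^5+O(\zeta^6),$$

where $c_4=b_4-\frac54b_3^2$ and

$$c_5=b_5-3b_3b_4+2b_3^3=\frac{(\kappa-2)(2\kappa-1)(\kappa+1)}{270}\neq0.$$

(This is the expression in Monge's classical differential equation for conics.) Define an affine map by

$$A(\zeta,\eta)=(\tilde\zeta,\tilde\eta)=(-\zeta-5c_5\epsilon^2\eta,\ \eta+8c_5\epsilon^4\zeta).$$

For the point of $\Gamma$ with $\zeta=\epsilon z$, where $z$ is fixed, we have $\tilde\zeta=-\epsilon z-5c_5\epsilon^4z^2+O(\epsilon^6)$. Consequently,

$$Q(\tilde\zeta)-\tilde\eta=-2c_5\epsilon^5\,z(z^2-1)(z^2-4)+O(\epsilon^6).$$

For small $\epsilon>0$, the images of the six consecutive points with $z=-\frac52,-\frac32,\dots,\frac52$ therefore lie alternately on the two sides of $\Gamma$. The function $\phi(r,s)=\psi(r-s)-r$ has opposite signs on these sides. Thus $\phi\circ A\circ\gamma$ has at least five sign changes, and it has the form (4.2). □

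We can now prove the main result. Put

$$z_n=\begin{cases}5^{(n-1)/2},&n\text{ odd},\\ 2\cdot5^{(n-2)/2},&n\text{ even}.\end{cases}$$

THEOREM 4.1. *(Extremal Property of the CHKS Function) Let $\psi$ satisfy Assumption (B). If $\psi$ is of CHKS type, then $Z_\psi(n)=2^{n-1}$ for all $n$. Otherwise $Z_\psi(n)\geqslant z_n$ for all $n$. In particular, for each $n\geqslant3$, the minimizers of $Z_\psi(n)$ are exactly the functions of CHKS type.*

*Proof.* The first assertion follows from Theorems 3.1 and 3.2.

For the second, note that $t$ is an output of order $0$ with one sign change. Also, $\psi(t)-t/2-\psi_0-1$ is an output of order $1$ with two sign changes, since it is negative at $0$ and tends to $+\infty$ at both ends. Start with the former if $n$ is odd and the latter if $n$ is even. Apply Lemma 4.2 with the output of Lemma 4.4 a total of $\lfloor(n-1)/2\rfloor$ times. This gives an output of order $n-1$ with at least $z_n$ sign changes, and Lemma 4.1 completes the proof. □

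The number five cannot be improved.

PROPOSITION 4.1. *For $\psi(u)=\log(1+e^u)$, we have $Z_\psi(3)=5$.*

*Proof.* Suppose that some problem has $\nu_3\geqslant6$. After a small perturbation, we may assume that $q_3\neq0$ and that $a_{jl}:=m_{jl}-q_jm_{3l}/q_3\neq0$ for $j,l\in\{1,2\}$.

Here $\Gamma$ is the curve $e^{-r}+e^{-s}=1$. At a zero of $u_3$ we have $X_3=Y_3=\psi_0$, and the third linear equation expresses $t$ affinely in $X_1,X_2$. With $\zeta_j=e^{-X_j}$, the remaining equations become

$$\zeta_j+c_j\zeta_1^{a_{j1}}\zeta_2^{a_{j2}}=1,\qquad j=1,2,$$

for constants $c_j>0$. Their positive roots correspond bijectively to the real zeros of $u_3$. These roots are isolated, because $u_3$ is analytic and not identically zero. By [14, Theorem 1], two trinomials in two variables with real exponents have at most five isolated positive roots. This is a contradiction. □

## 5. Symmetric matrices near the identity

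The matrices constructed so far may be badly conditioned. We now show that ill-conditioning is not necessary for the lower bounds. With $C=E-M$ and $b=-q$, the path equation is

$$u=CX+tb,\qquad X=\psi(u). \tag{5.1}$$

The following lemma lets us impose linear relations on the path while keeping $C$ symmetric.

LEMMA 5.1. *Let $C_0$ be symmetric, and let $V_0$ have full column rank, with $C_0V_0=0$ and $V_0^Tb_0=0$. Suppose that $V\to V_0$ and $W\to0$ as $\epsilon\to0$, and that $V^TW$ is symmetric. Then there are symmetric matrices $C\to C_0$ and vectors $b\to b_0$ whose paths (5.1) satisfy $V^Tu=W^TX$.*

*Proof.* Put $V^+=(V^TV)^{-1}V^T$ and $P=E-VV^+$. Take $b=Pb_0$ and

$$C=PC_0P+WV^++(WV^+)^T-(V^+)^TV^TWV^+.$$

Then $C$ is symmetric, $(C,b)\to(C_0,b_0)$, $CV=W$ and $V^Tb=0$. Multiply (5.1) by $V^T$. □

THEOREM 5.1. *Let $\psi$ satisfy Assumption (B), be real analytic, and have $\psi'(0)=1/2$. For every $n\geqslant1$ and $\delta\in(0,1)$, there are a symmetric matrix $M$ with $\|M-E\|<\delta$ and a vector $q$ such that $\nu_n=2^{n-1}$ if $\psi$ is of CHKS type, and $\nu_n\geqslant z_n$ otherwise.*

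*Proof.* Call $(n,k)$ *attainable* if $\nu_n\geqslant k$ for some system (5.1) of order $n$ with $C$ symmetric and $\|C\|<\delta$. The equation $u=-\frac\delta2\psi(u)+t$ shows that $(1,1)$ is attainable. Let $(n,k)$ be attained by $(C,b)$. In view of Theorem 3.1, it suffices to prove two induction steps.

*Step 1: $(n+1,2k)$ is attainable.* Let $\eta$ be the least value of $|u_n|$ at its witnesses. Being analytic, convex and not affine, $\psi$ is strictly convex. Hence, for small $\theta>0$, the function

$$\chi(s)=\psi(s)-s/2-(1+\theta)\psi_0$$

is negative at $0$ and positive at $\pm\eta$. Extend $C$ and $b$ by zeros to order $n+1$, and use Lemma 5.1 to impose

$$u_{n+1}+\epsilon u_n/2=\epsilon\big(X_n-(1+\theta)X_{n+1}\big).$$

As $\epsilon\to0$, the first $n$ components tend to those of the old path, and $X_{n+1}\to\psi_0$. So $u_{n+1}/\epsilon$ tends to $\chi\circ u_n$ on the old path, and Lemma 2.2 applies.

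*Step 2: if $\psi$ is not of CHKS type, $(n+2,5k)$ is attainable.* Define $L:R^{n+2}\to R^n$ by

$$LX=\big(X_1,\dots,X_{n-1},\tfrac12(X_n+X_{n+1})\big),$$

and put $C_0=L^TCL$, $b_0=L^Tb$. Since $\|L\|\leqslant1$, we have $\|C_0\|<\delta$. On the path of $(C_0,b_0)$, we have $u_n=u_{n+1}=:s(t)$ and $u_{n+2}=0$.

We claim that $s(t)$ has the sign of the old $u_n(t)$. Fix $t$ and prescribe $u_n=\sigma$ in the old system. Its first $n-1$ equations have a unique solution $u'$ by contraction. Let $F(\sigma)$ be the resulting right side of its last equation. For two values of $\sigma$,

$$\|\Delta u'\|^2+|\Delta F|^2\leqslant\delta^2\big(\|\Delta u'\|^2+|\Delta\sigma|^2\big),$$

so $|\Delta F|\leqslant\delta|\Delta\sigma|$. The old $u_n$ solves $\sigma=F(\sigma)$, while $s$ solves $2\sigma=F(\sigma)$. Both roots have the sign of $F(0)$, which proves the claim. Let $\eta>0$ be the least value of $|s|$ at the old witnesses.

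If a nontrivial relation $f\psi'=g$, with $f,g\in\mathcal V$, held on $[-\eta,\eta]$, it would hold on $R$ by analyticity. Lemma 4.3 would then give $\kappa=-1$, so $\psi$ would be of CHKS type. The dimension count of Lemma 4.4 therefore applies on $[-\eta,\eta]$. It yields

$$f(\sigma)=f_0+f_1\sigma+f_2\psi(\sigma),\qquad g(\sigma)=g_0+g_1\sigma+g_2\psi(\sigma)$$

such that $\chi=f\psi'-g$ has at least five sign changes there. By a small perturbation we may assume that $f_0\neq0$.

Consider the two relations

$$\begin{aligned}u_{n+1}-(1+\epsilon f_1)u_n&=\epsilon\,(f_2X_n+f_0X_{n+2}/\psi_0),\\ u_{n+2}+\omega\epsilon g_1u_n&=\omega\big(X_{n+1}-(1+\epsilon g_2)X_n-\epsilon g_0X_{n+2}/\psi_0\big).\end{aligned}\tag{5.2}$$

Write them as $V^Tu=W^TX$. The matrix $V^TW$ is symmetric exactly when

$$\omega\big[1+(1+\epsilon f_1)(1+\epsilon g_2)-\epsilon^2f_2g_1\big]=\epsilon f_0/\psi_0.$$

For small $\epsilon>0$, this defines $\omega\neq0$, and $\omega\to0$ as $\epsilon\to0$. Thus $W\to0$, and the columns of $V$ tend to a basis of the kernel of $L$. By Lemma 5.1, a symmetric perturbation of $(C_0,b_0)$ satisfies (5.2).

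As $\epsilon\to0$, we have $u_n\to s$ and $X_{n+2}\to\psi_0$. The first relation gives $(u_{n+1}-u_n)/\epsilon\to f(s)$, and hence $(X_{n+1}-X_n)/\epsilon\to f(s)\psi'(s)$. The second then gives

$$\frac{u_{n+2}}{\omega\epsilon}\to f(s)\psi'(s)-g(s)=\chi(s).$$

By Lemma 2.2, $\nu_{n+2}\geqslant5k$ for small $\epsilon$. □

Theorem 5.1 covers the log-exponential and normal smoothing functions. It separates them from CHKS even on strictly convex quadratic programs over the nonnegative orthant with condition number arbitrarily close to one.

The results of Sections 4 and 5 concern the exact path. Its oscillations may be very small, so these results are not lower bounds on iteration counts. They can be made arbitrarily large by appending one equation $u_{n+1}=\lambda u_n$, which preserves the P-property but not closeness to the identity.

Since $z_n>(n-1)2^{n-1}+1$ for large $n$, the functions of CHKS type are also the only minimizers of the total $T_\psi(n)$ in all sufficiently large dimensions. We have not determined this total for $n\geqslant4$, where Theorems 3.1 and 3.3 leave a factor of order $n$. Nor do we know whether any smoothing function has growth rate exactly $\sqrt5$.

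## References

1. Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018), Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* 2, 140–178.
2. Burke, J. and Xu, S. (2002), Complexity of a noninterior path-following method for the linear complementarity problem, *J. Optim. Theory Appl.* 112, 53–76.
3. Chen, B. and Harker, P.T. (1993), A non-interior-point continuation method for linear complementarity problems, *SIAM J. Matrix Anal. Appl.* 14, 1168–1190.
4. Chen, B. and Xiu, N. (1999), A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen–Mangasarian smoothing functions, *SIAM J. Optim.* 9, 605–623.
5. Chen, C. and Mangasarian, O.L. (1996), A class of smoothing functions for nonlinear and mixed complementarity problems, *Comput. Optim. Appl.* 5, 97–138.
6. Cottle, R.W., Pang, J.S. and Stone, R.E. (1992), *The Linear Complementarity Problem*, Academic Press.
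7. Dedieu, J.-P., Malajovich, G. and Shub, M. (2005), On the curvature of the central path of linear programming theory, *Found. Comput. Math.* 5, 145–171.
8. De Loera, J.A., Sturmfels, B. and Vinzant, C. (2012), The central curve in linear programming, *Found. Comput. Math.* 12, 509–540.
9. Fathi, Y. (1979), Computational complexity of LCPs associated with positive definite symmetric matrices, *Math. Programming* 17, 335–344.
10. Haas, B. (2002), A simple counterexample to Kouchnirenko's conjecture, *Beiträge Algebra Geom.* 43, 1–8.
11. Hoşten, S., Shankar, I. and Torres, A. (2020), The degree of the central curve in semidefinite, linear, and quadratic programming, arXiv:2011.15115.
12. Kanzow, C. (1996), Some noninterior continuation methods for linear complementarity problems, *SIAM J. Matrix Anal. Appl.* 17, 851–868.
13. Klein, F. and Lie, S. (1871), Ueber diejenigen ebenen Curven, welche durch ein geschlossenes System von einfach unendlich vielen vertauschbaren linearen Transformationen in sich übergehen, *Math. Ann.* 4, 50–84.
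14. Li, T.-Y., Rojas, J.M. and Wang, X. (2003), Counting real connected components of trinomial curve intersections and m-nomial hypersurfaces, *Discrete Comput. Geom.* 30, 379–414.
15. Ma, H., Végh, L.A. and Vladu, A. (2026), Newton steps are faster for linear complementarity problems, arXiv:2611.07815.
16. Mathias, R. and Pang, J.S. (1990), Error bounds for the linear complementarity problem with a P-matrix, *Linear Algebra Appl.* 132, 123–136.
17. Murty, K.G. (1978), Computational complexity of complementary pivot methods, *Math. Programming Study* 7, 61–73.
18. Ortega, J.M. and Rheinboldt, W.C. (1970), *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press.
19. Telgarsky, M. (2016), Benefits of depth in neural networks. In: *Proceedings of the 29th Conference on Learning Theory*, pp. 1517–1539.
20. Xiu, N. and Zhang, J. (2003), Identification of the optimal active set in a noninterior continuation method for LCP, *J. Global Optim.* 26, 183–198.
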